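# Stable Graphical Models with Hidden Nodes: Polynomial-Time Learning, and Lattice Hardness of Scoring and Inference on the Model's Own Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-stable graphical ($\alpha$-SG) model is a linear Bayesian network with heavy-tailed noise. Such models are usually fitted without evaluating the likelihood, which has no closed form. We show that when $\alpha<2$ and some nodes are hidden, the likelihood is hard to compute under a standard lattice assumption, even for data drawn from the model itself.

Suppose that a polynomial-time algorithm, on every $n$-node model, either samples the hidden nodes within expected total variation distance $0.99$ of their posterior, or computes the BIC score on $N$ samples with root-mean-square error $\mathrm{poly}(n)N^{1/2-\delta}$. Then shortest independent vectors in every $m$-dimensional lattice can be approximated within a factor $\tilde O(m^{3/2})$ in time $2^{O(\sqrt m\log m)}$. If that problem requires exponential time, both tasks have quasi-polynomial lower bounds. For inverse-polynomial error, the sampling result holds already for i.i.d. Gaussian weights with polylogarithmically many observed nodes, and it covers regression with Cauchy and horseshoe priors.

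In contrast, for known $\alpha<2$, the joint law of the observed nodes can be learned in total variation with polynomially many samples and operations. This needs no condition on the graph or the weights.

## 1 Introduction

Misra and Kuruoglu (2016) introduced $\alpha$-SG models as a heavy-tailed counterpart of Gaussian Bayesian networks, with gene expression as the main application. They identified the cost of the stable likelihood as the main obstacle to using these models. For fully observed symmetric networks they replaced the *Bayesian information criterion* (BIC) by a criterion based on dispersions.

In applications many nodes are not measured. Hidden nodes cause no difficulty for inference in a Gaussian network, since likelihoods and posteriors still reduce to linear algebra. For $\alpha<2$ they lead to high-dimensional integrals. This raises two questions. Can these integrals be computed efficiently, at least when the model is correct? If they cannot, can the model still be learned?

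In this paper we answer both questions, the first under a lattice assumption.

* **Inference.** A polynomial-time posterior sampler would solve a standard worst-case lattice problem in dimension $m$ in time $2^{O(\sqrt m\log m)}$ (Theorem 1). The known classical algorithms take time $2^{\Theta(m)}$. The sampler is only required to work on average over evidence drawn from the model.
* **Scoring.** The same consequence follows from computing the BIC score of the true model on $N$ of its own samples with error $\mathrm{poly}(n)N^{1/2-\delta}$ (Theorem 2). By comparison, BIC charges only $\frac12\log N$ for an edge.
* **Learning.** For known $\alpha<2$, the law of the observed nodes of any $\alpha$-SG model can be learned in polynomial time by a method that never evaluates a likelihood (Theorem 3).

All three results come from one property of heavy tails: the largest of many terms is comparable to the sum of the others. For learning, this means that an extreme sample reveals a column of the mixing matrix. For hardness, divide the hidden nodes into $k$ groups of size $2^b$. Require each group to contain one node of a prescribed size, exceeding the rest by a factor polynomial in $m$. This event has probability $m^{-O(k)}$, yet the positions of the $k$ nodes carry $kb$ bits. With $k\approx\sqrt m$ and $b\approx\sqrt m\log m$, an event of inverse-polynomial probability contains a search problem of quasi-polynomial size.

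Inference in Bayesian networks is NP-hard when the evidence is chosen adversarially (Cooper, 1990; Dagum and Luby, 1993; Lerner and Parr, 2001), but such evidence can be exponentially unlikely. For data drawn from the model, Gupta et al. (2024) proved hardness with a prior built from a one-way function. The closest work is that of Gupte et al. (2024), who derived hardness of sparse linear regression from lattice problems. Their signals are exactly sparse. Here the prior is a product of one fixed density, with no atom and no dependence on the size of the problem.

Polynomial-time samplers for sparse priors are known when there are enough observations (Montanari and Wu, 2024; Kumar et al., 2025). Bickson and Guestrin (2010) treat linear stable models through characteristic functions. Their procedures return stable marginals, whereas a conditional law given observed values is in general not stable.

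Learning a linear network with hidden nodes is a form of overcomplete independent component analysis (Hoyer et al., 2008). The polynomial-time method of Goyal et al. (2014) needs higher moments and a quantitative nondegeneracy condition, and the general problem can require exponentially many samples (Anderson et al., 2014). The heavy-tailed method of Anderson et al. (2015) needs a square mixing matrix and a moment of order greater than one. Our estimator uses the classical idea of reading the spectral measure from extreme samples (Cheng and Rachev, 1995; Nolan et al., 2001). What is new is a polynomial guarantee in total variation that is uniform over all mixing matrices.

Section 2.1 collects background, and Section 2.2 defines the models and tasks. Sections 2.3 and 2.4 prove the two hardness results. Section 2.5 gives the learning algorithm, and Section 3 discusses the scope of the results.

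## 2 Methods

### 2.1 Background

We write $S_\alpha(\beta,\gamma,\mu)$ for the stable law with exponent $\alpha$, skew $\beta$, dispersion $\gamma$ and location $\mu$, parametrized as in Misra and Kuruoglu (2016). Thus $S_\alpha(0,1,0)$ has characteristic function $e^{-|t|^\alpha}$. The following facts hold for fixed $\alpha\in(0,2)$ (Zolotarev, 1986, Chapter 2; Samorodnitsky and Taqqu, 1994, Chapter 1).

**Property 1.** *If $Z_j\sim S_\alpha(\beta_j,\gamma_j,\mu_j)$ are independent, then $\sum_jc_jZ_j$ is stable with dispersion $\sum_j|c_j|^\alpha\gamma_j$. Its skew is the average of $\mathrm{sign}(c_j)\beta_j$ with weights $|c_j|^\alpha\gamma_j$.*

**Property 2.**

1. *A stable variable with dispersion $\gamma$ is within $\gamma^{1/\alpha}z$ of a constant except with probability $O(z^{-\alpha})$, uniformly in the skew.*
2. *Stable densities are bounded and have integrable derivatives. For $\beta>-1$ they are asymptotic to a positive multiple of $z^{-1-\alpha}$ as $z\to\infty$.*
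3. *The density $p$ of $S_\alpha(0,1,0)$ satisfies $p(z)\asymp(1+|z|)^{-1-\alpha}$, and $p'/p$ is bounded.*
4. *If $Z\sim S_\alpha(1,1,0)$, then $P(Z<-z)=O(z^{-2\alpha})$ and $P(Z>z)=c_\alpha z^{-\alpha}(1+O(z^{-\alpha/2}))$ as $z\to\infty$, where $c_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2$.*

The *shortest independent vectors problem* $\mathrm{SIVP}_\gamma$ asks for $m$ linearly independent vectors of a given $m$-dimensional lattice, with maximum length at most $\gamma$ times the least possible. For polynomial $\gamma$ it is conjectured to require exponential time (see Peikert, 2016). We use the following form of the reduction of Ajtai (1996), due to Micciancio and Regev (2007) and Gentry et al. (2008).

**Property 3.** *Let $\ell$ and $\Delta$ be polynomially bounded in $m$, and let $q\ge\Delta\cdot\omega(\sqrt{m\log m})$ be prime. Suppose that an algorithm, given a uniform $H\in\mathbb Z_q^{m\times\ell}$, finds a nonzero $e\in\mathbb Z^\ell$ with $He\equiv0\pmod q$ and $|e|\le\Delta$, with probability bounded away from zero. Then $\mathrm{SIVP}_\gamma$ with $\gamma=\Delta\cdot\tilde O(\sqrt m)$ can be solved on every lattice in randomized polynomial time, using that algorithm as an oracle.*

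Here $|\cdot|$ is the Euclidean norm. Below, $\mathrm{TV}$ denotes total variation distance, and SIVP means $\mathrm{SIVP}_\gamma$ with the factor $\gamma=\tilde O(m^{3/2})$ obtained in Appendix A.

The lower bounds concern ordinary randomized algorithms that read real inputs digit by digit. Running times $T$ are nondecreasing, with $T(n)\ge n$. We assume that the fixed parameters can be computed, and the fixed noise laws simulated, to $t$ digits in time polynomial in $t$. For stable laws one can use the method of Chambers et al. (1976). Finite precision then costs only a polynomial factor in the reductions. The cost of the learning algorithm is measured in arithmetic operations and random draws.

### 2.2 $\alpha$-SG Models with Hidden Nodes

**Definition 1.** An *$\alpha$-SG model* $B$ on a directed acyclic graph with $n$ nodes is a random vector whose residuals $X_j-\sum_{k\in Pa(j)}w_{jk}X_k$ are independent, with laws $S_\alpha(\beta_j,\gamma_j,\mu_j)$ and $\gamma_j>0$. A set of $m$ nodes is *observed*, and the rest are *hidden*. From now on $X\in\mathbb R^m$ denotes the observed vector and $f_B$ its density. For data $D=(x_1,\dots,x_N)$,
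$$S_{BIC}(B|D)=\sum_{t=1}^N\log f_B(x_t)-\frac{\log N}2\sum_j|Pa(j)|.$$

The lower bounds need only the simplest graphs, and the first of them allows more general noise.

**Definition 2.** A *two-layer model* is $X=WZ+\zeta$ with $W\in\mathbb R^{m\times d}$. The hidden nodes $Z_j$ have density $p$, the errors $\zeta_i$ have density $p_0$, and all are independent. The model has $n=d+m$ nodes. The pair $(p,p_0)$ is *heavy-tailed* if $p_0$ is bounded and, for some $\alpha\in(0,2]$ and $c_0,C_0>0$,
$$P(|Z_1|>z)+P(|\zeta_1|>z)\le C_0z^{-\alpha}\quad(z>0),\qquad p(z)\ge c_0z^{-1-\alpha}\quad(z\text{ large}).$$

Every $\alpha$-stable pair with $\alpha<2$ is heavy-tailed, after a change of sign when $\beta=-1$. Other examples have Gaussian $p_0$, with $p$ a Cauchy density, a Student density with at most two degrees of freedom, or the horseshoe density (Carvalho et al., 2010). In these examples the two-layer model is Bayesian linear regression with design $W$.

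**Definition 3.** An algorithm *samples the posterior with error $\epsilon$* if, given $W$ and $X$, its output has total variation distance at most $\epsilon$ from the conditional law of $(\lfloor Z_j\rfloor)_j$, on average over $X$ drawn from the model. If $W$ is random, the average is also over $W$.

Asking only for the integer parts makes the task easier, and so makes the lower bound stronger.

### 2.3 Inference

We first describe the search problem that will be embedded in the model. Let $C$ be a large constant. For large $m$, choose a prime $q\in[m^2,2m^2]$ and put
$$k=\lceil\sqrt m\rceil,\qquad b=\lceil C\sqrt m\log m\rceil,\qquad\lambda=qm,\qquad Q=\lambda m\le2m^4 .$$

**Definition 4.** Consider $k$ *lists* of vectors $a_{iu}\in\mathbb R^m$, where $1\le i\le k$ and $1\le u\le2^b$. For $v\in\{1,\dots,2^b\}^k$ let $a(v)=\sum_ia_{iv_i}$. A *collision* is an ordered pair $v\ne v'$ with $\|a(v)-a(v')\|_\infty\le1$. The lists are *Gaussian* if all their entries are independent $N(0,\lambda^2)$. They are *regular* if, for all $i$ and $u$,
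$$\|a_{iu}\|_\infty\le Q,\qquad\Big\|\sum_{u'}a_{iu'}\Big\|_\infty\le2^{b/2}Q .$$

By a union bound, Gaussian lists are regular except with probability $2mk(2^b+1)e^{-m^2/2}=o(1)$.

The next lemma adapts the rerandomization argument of Brakerski et al. (2021) and the Gaussian lifting used by Vafa and Vaikuntanathan (2025). Its proof is in Appendix A.

**Lemma 1.** *Suppose that collisions in Gaussian lists can be found in time $t\ge2^b$, with probability bounded away from zero. Then SIVP in dimension $m$ can be solved in randomized time $t^{O(1)}$.*

We now turn the lists into a two-layer model. Fix a heavy-tailed pair, and enlarge $C_0$ so that $C_0\ge\max(1,\sup p_0,11/\alpha)$. Put
$$\tau=(4C_02^b)^{1/\alpha},\qquad s=m^7\tau,\qquad R=8m^{C_0}.$$
With one hidden node $Z_{iu}$ for each vector, define
$$V_i=\frac1s\sum_uZ_{iu}a_{iu},\qquad X=\sum_{i=1}^kV_i+\xi. \tag{1}$$
Here $\xi$ is any random vector, independent of $Z$, such that
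$$\xi\text{ has a density bounded by }C_0^m,\qquad P(\|\xi\|_\infty\le R/8)\ge\tfrac12 . \tag{2}$$
For large $m$, the error vector $\xi=\zeta$ satisfies (2). Let $f$ be the density of $X$.

**Lemma 2.** *There is a constant $C_1$, independent of $C$, such that the following holds when $C$ and then $m$ are large enough. For any regular lists there are a number $\pi\in(0,2^{-b}]$ and events $E_{iu}$, each determined by the $i$-th group of hidden nodes, with these properties.*

1. *We have $\pi/2\le P(E_{iu})\le\pi$. On $E_{iu}$,*
$$\|V_i-Ra_{iu}\|_1\le1/k,\qquad Z_{iu}>Z_{iu'}+1\quad\text{for all }u'\ne u.$$
2. *Let $E_v=\bigcap_iE_{iv_i}\cap\{\|\xi\|_\infty\le R/8\}$ and $g_v(x)=P(E_v\mid X=x)$. Then*
$$\sum_{(v,v')\text{ a collision}}\mathbb E\,[g_v(X)g_{v'}(X)]\ \ge\ \rho:=m^{-C_1k}.$$

**Proof.** Put $w=1/(2kmQ)$ and $\pi=P(Z_{11}/s\in[R,R+w])$. Let $E_{iu}$ be the event that
$$\frac{Z_{iu}}s\in[R,R+w],\qquad\max_{u'\ne u}|Z_{iu'}|\le\tau,\qquad\Big\|\sum_{u'\ne u}Z_{iu'}a_{iu'}\Big\|_1\le\frac s{2k}.$$
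On this event $\|V_i-Ra_{iu}\|_1\le wmQ+1/(2k)=1/k$, and $Z_{iu}\ge sR>\tau+1$.

The first of the three conditions has probability $\pi$ and is independent of the other two. The second fails with probability at most $2^bC_0\tau^{-\alpha}=1/4$.

For the third, replace each variable by $\tilde Z=Z\,1\{|Z|\le\tau\}$. Since $\alpha\le2$,
$$\mathbb E\tilde Z^2\le1+2C_0\int_1^\tau z^{1-\alpha}dz\le1+2C_0\tau^{2-\alpha}\log\tau .$$
As $\log\tau=o(m)$, this gives $2^b\,\mathbb E\tilde Z^2\le m\tau^2$ for large $m$. By regularity, each coordinate of $\sum_{u'\ne u}\tilde Z_{iu'}a_{iu'}$ has second moment at most
$$\big(2^bQ^2+(2^{b/2}+1)^2Q^2\big)\,\mathbb E\tilde Z^2\le5mQ^2\tau^2 .$$
The expected $\ell_1$ norm of this sum is therefore at most $5m^{11/2}\tau\le s/(8k)$. By Markov's inequality, the norm exceeds $s/(2k)$ with probability at most $1/4$. Hence $\pi/2\le P(E_{iu})\le\pi$.

We have $\pi\le P(|Z_{11}|>\tau)\le2^{-b}$. The lower bound on $p$ gives
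$$\pi\ge c_0\,sw\,(2sR)^{-1-\alpha}\ge2^{-b}m^{-O(1)} .$$
Here and in the rest of the proof, implied constants do not depend on $C$. The events $E_v$ are disjoint, so
$$\vartheta:=P\Big(\bigcup_vE_v\Big)\ge\tfrac12(2^b\pi/2)^k\ge m^{-O(k)} .$$
By Jensen's inequality, $\mathbb E(\sum_vg_v(X))^2\ge\vartheta^2$.

It remains to remove the terms with $v=v'$. The function $h_v=g_vf$ is the density of $X$ restricted to $E_v$. Conditioning on $Z$ and using (2) gives $h_v\le\pi^kC_0^m\le2^{-kb}C_0^m$. Moreover, $h_v(x)=0$ unless
$$\|x-Ra(v)\|_\infty\le1+R/8\le R/4. \tag{3}$$
All the $h_v$ thus vanish outside the cube $\|x\|_\infty\le2RkQ$. Since $\sum_vg_v\le1$,
$$\sum_v\mathbb E\,g_v(X)^2=\int\sum_vg_vh_v\le2^{-kb}(4C_0RkQ)^m=2^{-kb}m^{O(m)} .$$
We have $kb\ge Cm\log m$, so this is at most $\vartheta^2/2$ when $C$ is large. The terms with $v\ne v'$ therefore sum to at least $\vartheta^2/2$. If such a term is nonzero, then (3) gives $\|a(v)-a(v')\|_\infty\le1/2$, and $(v,v')$ is a collision. ∎

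The true hidden nodes and a fresh posterior sample are conditionally independent given $X$. By Lemma 2, they sometimes form a collision. This gives the first main result.

**Theorem 1.** *Fix a heavy-tailed pair $(p,p_0)$ and $\delta>0$. There are $d_m=2^{\Theta(\sqrt m\log m)}$ and $\sigma_m>0$ with the following property. Suppose that an algorithm running in time $T(n)$ samples the posterior either*

*(a) with error $n^{-\delta}$, when $W$ is an $m\times d_m$ matrix of independent $N(0,\sigma_m^2)$ entries and $m$ is large, or*

*(b) with error $0.99$, in every two-layer model with these noise laws.*

*Then SIVP in dimension $m$ can be solved in randomized time $T\big(2^{O(\sqrt m\log m)}\big)^{O(1)}$.*

**Proof.** Take $\xi=\zeta$ in (1). For Gaussian lists this is the model in (a), with $d_m=k2^b$ and $\sigma_m=\lambda/s$. Choose $C$ large enough for Lemma 2 and so that $2^{-\delta b}\le\rho/8$.

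Define the *label* of a vector $z$ to be the $v$ for which $v_i$ maximizes $\lfloor z_{iu}\rfloor$ over $u$, with a fixed rule for ties. On $E_v$ the label of $Z$ is $v$.

A *trial* draws $(Z,X)$ from the model, runs the sampler on $X$, and tests whether the labels of $Z$ and of the output form a collision. For regular lists and an exact sampler, Lemma 2 shows that a trial succeeds with probability at least $\rho$. A sampler with error $\epsilon$ loses at most $\epsilon$ from this probability.

In case (a), the error averaged over the lists is at most $n^{-\delta}\le\rho/8$. By Markov's inequality, the error given the lists is at most $\rho/2$ with probability at least $3/4$. So $\lceil10/\rho\rceil$ independent trials find a collision with probability at least $1/2$.

In case (b), form one model from $\lceil10/\rho\rceil$ disjoint copies of (1), run the sampler once, and test every copy. For regular lists an exact sampler finds a collision with probability at least $1-e^{-10}$. The given sampler therefore does so with probability at least $0.01-e^{-10}>0.009$.

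In both cases the size of the model and the number of calls are $2^{O(b)}$. Lemma 1 completes the proof. ∎

### 2.4 Scoring

An algorithm for the BIC score returns only a sum over the whole data set, and we allow it a large error. We first show that it nevertheless determines the likelihood of a single typical point, up to a constant factor.

**Lemma 3.** *Let $f$ be a density that can be simulated. Suppose that an algorithm estimates $\sum_{t\le N}\log f(x_t)$ with mean squared error $\Delta^2$ when the $x_t$ are independent draws from $f$. Then $2N$ calls give an estimate of $\log f(y)-\log f(y^0)$ whose mean squared error is at most $8\Delta^2/N$ when $y$ and $y^0$ are independent draws from $f$.*

**Proof.** For each $t\le N$, draw a fresh data set. Run the algorithm twice, with the $t$-th point replaced by $y$ and by $y^0$. Return the average of the $N$ differences.

Let $\mathcal E$ be the error of the algorithm on a random data set, and put $\psi_t(y)=\mathbb E[\mathcal E\mid x_t=y]-\mathbb E\mathcal E$. The variables $\psi_t(x_t)$ are projections of $\mathcal E$ on mutually orthogonal subspaces. Hence $\sum_t\mathbb E\psi_t^2\le\Delta^2$.

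Let $\bar{\mathcal E}(y)$ be the average error in the $N$ runs that use $y$. These errors are independent given $y$, so
$$\mathbb E\big(\bar{\mathcal E}(y)-\mathbb E\mathcal E\big)^2\le\frac1N\sum_t\mathbb E\psi_t^2+\frac1{N^2}\sum_t\mathbb E\,\mathrm{Var}(\mathcal E\mid x_t)\le\frac{2\Delta^2}N .$$
The same bound holds for $y^0$. The error of our estimate is exactly $\bar{\mathcal E}(y)-\bar{\mathcal E}(y^0)$. ∎

Next we use likelihoods to choose the coordinates of $v'$ one at a time, as in the reduction from sampling to counting of Jerrum et al. (1986). The difficulty is that the estimates are reliable only at typical points. We add a second copy of every hidden node, so that even the points at which wrong candidates are tested remain likely enough.

Let $p=p_0$ be the density of $S_\alpha(0,1,0)$, and fix regular lists. With $Z'$ an independent copy of $Z$, take
$$\xi=\zeta+\frac1s\sum_{i,u}Z'_{iu}a_{iu}.$$
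Each coordinate of $\xi$ is symmetric stable with dispersion at most $1+kQ^\alpha\le m^9$. Since $\alpha C_0\ge11$, condition (2) holds for large $m$.

For $1\le i\le k+1$, let $f_i$ be the density of $\xi+\sum_{l\ge i}V_l$. Thus $f_1=f$. Each $f_i$ is the observed density of a symmetric two-layer $\alpha$-SG model with $2^{O(b)}$ nodes.

**Lemma 4.** *There is a constant $C_2$ with the following property. Suppose that for each $i$ a randomized procedure returns estimates $\hat f_i(y)$. Call an estimate accurate if it is within a factor $2$ of $c_if_i(y)$, where $c_i>0$ may be random but is common to all calls for that $i$. Suppose that a call at $y\sim f_i$ is inaccurate with probability at most $2^{-C_2b}$. Then a collision can be found with probability at least $1/2$, using $2^{O(b)}$ calls and operations.*

**Proof.** We begin with three inequalities. Each $f_i$ is a mixture of translates of the density of $\zeta$. By Property 2, $\log f_i$ is therefore $c$-Lipschitz in the $\ell_1$ norm, where $c=\sup|p'/p|$. Put $\kappa=e^{-c}/2$, and recall that $h_v=g_vf_1$. Part 1 of Lemma 2 and the disjointness of the events $E_{iu}$ give
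$$f_i(x)\ge\kappa\pi\sum_uf_{i+1}(x-Ra_{iu}), \tag{4}$$
$$h_v(x)\le e^c\pi^kf_{k+1}(x-Ra(v)). \tag{5}$$
Property 2 also gives $p(z+r)\le O((1+|r|)^{1+\alpha})\,p(z)$. Applying this to $Z'_{lu}$ with $r=\pm sR$ yields, for all $i,l,u$,
$$f_i(x\pm Ra_{lu})\le\Lambda f_i(x),\qquad\Lambda=2^{O(b)}. \tag{6}$$

*The procedure.* Draw $(Z,X)$ from (1) and set $x_1=X$. For $i=1,\dots,k$, choose $v'_i=u$ with probability proportional to $\hat f_{i+1}(x_i-Ra_{iu})$, and set $x_{i+1}=x_i-Ra_{iv'_i}$. Finally, test whether the label of $Z$ and $v'$ form a collision.

For the analysis, imagine that the estimates along all possible paths are drawn in advance. Call $v'$ *good* if all $k2^b$ estimates consulted along it are accurate. Given $X=x$ and the estimates, (4) and (5) show that a good $v'$ is chosen with probability at least
$$\prod_{i=1}^k\frac{\kappa\pi f_{i+1}(x_{i+1})}{4f_i(x_i)}=\Big(\frac{\kappa\pi}4\Big)^k\frac{f_{k+1}(x-Ra(v'))}{f_1(x)}\ge e^{-c}\Big(\frac\kappa4\Big)^kg_{v'}(x).$$
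The choice is independent of $(Z,\xi)$ given $X$. By Lemma 2 and $\sum_vg_v\le1$, the test succeeds with probability at least $e^{-c}(\kappa/4)^k(\rho-\varepsilon)$, where
$$\varepsilon=\sum_{v'}\int h_{v'}(x)\,P(v'\text{ is not good}\mid X=x)\,dx .$$

*The inaccurate estimates.* Let $e_i(y)$ be the probability that $\hat f_i(y)$ is inaccurate. A union bound gives
$$\varepsilon\le\sum_{i,u}\sum_{v'}\int h_{v'}(x)\,e_{i+1}(x_i-Ra_{iu})\,dx .$$
In each integral, change variables from $x$ to its translate $x_i=x-R\sum_{l<i}a_{lv'_l}$. Apply (5), then (4) for the indices $k,\dots,i+1$, and then (6) twice. Using $2^b\pi\le1$, we obtain
$$\sum_{v'}h_{v'}\Big(x_i+R\sum_{l<i}a_{lv'_l}\Big)\le e^c\kappa^{-k}\pi\sum_{u'}f_{i+1}(x_i-Ra_{iu'})\le e^c\kappa^{-k}\Lambda^2f_{i+1}(x_i-Ra_{iu}).$$
Consequently
$$\varepsilon\le k2^be^c\kappa^{-k}\Lambda^2\max_i\int f_ie_i\le2^{O(b)}2^{-C_2b}.$$
This is at most $\rho/2$ when $C_2$ is large. One run then succeeds with probability $2^{-O(b)}$, and $2^{O(b)}$ independent runs suffice. ∎

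**Theorem 2.** *Fix $\alpha\in(0,2)$, $\delta>0$ and $r\ge0$. Suppose that an algorithm takes any two-layer model $B$ with $n$ nodes and $S_\alpha(0,1,0)$ noise, together with a set $D$ of $N$ independent samples from $f_B$. Suppose that it runs in time $T(nN)$ and returns $S_{BIC}(B|D)$ with root-mean-square error at most $n^rN^{1/2-\delta}$. Then SIVP in dimension $m$ can be solved in randomized time $T\big(2^{O(\sqrt m\log m)}\big)^{O(1)}$.*

**Proof.** The penalty term is known, so the algorithm estimates the log-likelihood with the same error. For each $i$, draw a reference point $y_i^0\sim f_i$. Let $\hat f_i(y)$ be the exponential of the estimate in Lemma 3, so that $c_i=1/f_i(y_i^0)$.

By Chebyshev's inequality, a call at $y\sim f_i$ is inaccurate with probability at most $8n^{2r}N^{-2\delta}/(\log2)^2$. Since $n=2^{O(b)}$, some $N=2^{O(b)}$ makes this at most $2^{-C_2b}$. Lemma 4 then finds collisions in all regular lists, and Lemma 1 applies. ∎

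**Corollary 1.** *If SIVP has no randomized algorithm running in time $2^{O(\sqrt m\log m)}$, then none of the tasks in Theorems 1 and 2 can be done in polynomial time. If it has none running in time $2^{o(m)}$, then none of them can be done with*
$$T(n)=n^{o(\log n/(\log\log n)^2)}.$$

**Proof.** The first claim is immediate. For the second, if $\log n=\Theta(\sqrt m\log m)$, then $(\log n/\log\log n)^2=\Theta(m)$. ∎

### 2.5 The `TailFit` Algorithm

We now return to arbitrary $\alpha$-SG models. By Property 1, each noise variable is, up to a constant, a linear combination of two independent $S_\alpha(1,1,0)$ variables. The map from the noise variables to the nodes is invertible. So the observed vector has the law of
$$X=\mu+AZ,\qquad A\in\mathbb R^{m\times2n},\quad\operatorname{rank}A=m,$$
where, throughout this section, $Z$ has independent $S_\alpha(1,1,0)$ coordinates. The matrix $A$ may be arbitrarily ill-conditioned, and its columns may be arbitrarily close to one another.

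**Algorithm 1: `TailFit`.** The inputs are $\alpha$, a threshold $L$ and a smoothing level $\sigma$.

1. Draw samples $X^{(0)},\dots,X^{(2m)}$. Let $M$ be the matrix with columns $X^{(2i-1)}-X^{(2i)}$, $1\le i\le m$. Replace every later sample $X$ by $Y=M^{-1}(X-X^{(0)})$.
2. Draw $K=\lceil L^{5\alpha/4}\rceil$ samples, and keep the directions $Y/|Y|$ of those with $|Y|>L$.
3. Put $\eta=L^{-1/8}$ and $w=L^\alpha/(c_\alpha K)$. Choose a maximal set of kept directions $c_1,\dots,c_l$ with pairwise distances greater than $2\eta$. Assign each kept direction to a nearest $c_j$, and let $\gamma_j$ be $w$ times the number assigned to $c_j$. Define the random vector $\hat Y=\sum_j\gamma_j^{1/\alpha}c_jZ_j$.
4. Let $\nu$ be the coordinatewise median of $\lceil L\rceil$ independent differences $Y-\hat Y$, formed from fresh samples $Y$ and simulated copies of $\hat Y$.
5. Return the model $\hat X=X^{(0)}+M(\nu+\hat Y+\sigma Z')$, where $Z'$ consists of $m$ further independent $S_\alpha(1,1,0)$ variables.

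**Theorem 3.** *Fix $\alpha\in(0,2)$. For every $n$ and $\epsilon\in(0,1/2)$ there are choices of $L$ and $1/\sigma$, polynomial in $n/\epsilon$, with the following property. For every $\alpha$-SG model with at most $n$ nodes and every set of observed nodes, `TailFit` returns a model with*
$$\mathrm{TV}(\hat X,X)\le\epsilon$$
*with probability at least $1-\epsilon$. It uses $\mathrm{poly}(n/\epsilon)$ samples and operations, and $\hat X$ is an affine function of at most $3n$ independent stable variables.*

**Proof.** Call a quantity *moderate* if it is at most $(n/\epsilon)^{O(1)}$, and *small* if it is at most $(n/\epsilon)^{O(1)}L^{-\Omega(1)}$. The constants depend only on $\alpha$. We choose $L$ last, as a sufficiently high power of $n/\epsilon$.

*Step 1.* An invertible linear transformation of $X$ does not change $Y$, so we may assume $AA^T=I$. For every unit vector $t$, the projection on $t$ of a column of $M$ is symmetric stable with dispersion $2\|A^Tt\|_\alpha^\alpha\ge2$. Its density is therefore bounded uniformly in $t$.

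It follows that a column lies within distance $x$ of the span of the others with probability $O(x)$. The least singular value of $M$ is at least $m^{-1/2}$ times the least of these distances. Together with the tail bound in Property 2, this shows that with probability at least $1-\epsilon/2$,
$$Y=\mu_0+GZ,\qquad G=M^{-1}A,$$
where $|\mu_0|$, $\|G\|$ and the norm of the right inverse $G^+=A^TM$ are moderate. We condition on such an outcome. Write the columns of $G$ as $r_ju_j$, with $r_j\ge0$ and $|u_j|=1$.

*Step 2.* Call a sample *clean* if at most one of its $Z_j$ exceeds $L^{3/4}$ and none is below $-L^{3/4}$. A sample fails to be clean with probability $O(n^2L^{-3\alpha/2})$. So all $K$ samples are clean, except with small probability.

In a clean sample, $\mu_0$ and the variables not exceeding $L^{3/4}$ together contribute a vector of length at most $\eta L/2$. A kept sample $t$ therefore has exactly one large variable $Z_{j(t)}$, and its direction is within $\eta$ of $u_{j(t)}$.

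Let $K_j$ be the number of kept samples with $j(t)=j$. Then
$$\#\{r_jZ_j>L(1+\eta)\}\le K_j\le\#\{r_jZ_j>L(1-\eta)\},$$
where the counts run over the $K$ samples. Both bounds are binomial variables. By Property 2, $w$ times either of them has mean within a small amount of $r_j^\alpha$. Its variance is small, because $w$ is small. Chebyshev's inequality now shows that, except with small probability, every $|wK_j-r_j^\alpha|$ is small. Hence every $|(wK_j)^{1/\alpha}-r_j|$ is small. We condition on such an outcome too.

*Step 3.* Two directions within $\eta$ of the same $u_j$ cannot both be chosen, so $l\le2n$. If sample $t$ is assigned to the center $c(t)$, then $|c(t)-u_{j(t)}|\le3\eta$.

Attach an independent $S_\alpha(1,1,0)$ variable $\tilde Z_t$ to each kept sample. By Property 1, up to additive constants we may realize
$$\hat Y=w^{1/\alpha}\sum_tc(t)\tilde Z_t,\qquad Z_j=K_j^{-1/\alpha}\sum_{t:j(t)=j}\tilde Z_t,$$
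where the $Z_j$ are the variables that generate $Y$. When $K_j=0$ we use a fresh $Z_j$. Up to a constant vector, $\hat Y-Y$ then equals
$$w^{1/\alpha}\sum_t\big(c(t)-u_{j(t)}\big)\tilde Z_t+\sum_j\big((wK_j)^{1/\alpha}-r_j\big)u_jZ_j .$$
Each coordinate of the first sum is stable, with dispersion at most $(3\eta)^\alpha\sum_jwK_j$, which is small. The coordinates of the second sum also have small dispersion. By Property 2, there are a vector $\nu_0$ and a small $\chi\ge L^{-1/4}$ such that, in this coupling,
$$P(\|Y-\hat Y-\nu_0\|_\infty>\chi)\le\chi . \tag{7}$$

*Step 4.* Now take $Y$ and $\hat Y$ independent. By (7), except with probability $\chi$, the vector $Y-\hat Y-\nu_0$ is coordinatewise within $\chi$ of $Y-Y'$, where $Y'$ is an independent copy of $Y$.

Each coordinate of $Y-Y'$ is symmetric stable with moderate dispersion. The standard symmetric density is positive near zero. So there is a small $\chi'$ such that each coordinate of $Y-\hat Y-\nu_0$ exceeds $\chi'$ with probability at most $1/2-\chi$, and likewise for falling below $-\chi'$. Hoeffding's inequality gives $\|\nu-\nu_0\|_\infty\le\chi'$, except with probability $2me^{-2\sqrt L}$.

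*Step 5.* The stable density has an integrable derivative. Translating a vector of independent $S_\alpha(1,1,0)$ variables by $v$ therefore changes its law by $O(\|v\|_1)$ in total variation. In particular,
$$\mathrm{TV}(Y+v,Y)=O(\|G^+v\|_1).$$
So we can fix a moderate $1/\sigma$, independent of $L$, for which $\mathrm{TV}(Y+\sigma Z',Y)\le\epsilon/2$. The translation bound for $Z'$, together with (7), gives
$$\mathrm{TV}(\nu+\hat Y+\sigma Z',\,Y+\sigma Z')\le\chi+O\big(m(\chi+\chi')/\sigma\big),$$
which is small. Choose $L$ so that this quantity and the sum of the small failure probabilities are each at most $\epsilon/2$. The final affine map preserves total variation. ∎

## 3 Discussion

With hidden nodes, learning a stable model and computing with it have different complexities. `TailFit` learns the observed law in a form that is easy to simulate. Under the first assumption of Corollary 1, no polynomial-time learner can also supply an efficiently computable density.

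Indeed, a density within total variation distance $\epsilon$ of $f$ agrees with $f$ up to a factor $2$, outside a set of probability $3\epsilon$. Taking $\epsilon$ and the failure probability to be $2^{-O(b)}$ would provide the procedure required in Lemma 4. In the terminology of Kearns et al. (1994), these models are learnable with a generator but not with an evaluator. This gives a complexity-theoretic reason, once nodes are hidden, to follow Misra and Kuruoglu in avoiding the likelihood.

The results have several limits. The lower bounds are conditional on lattice hardness, and they use observed nodes with many hidden parents. They do not concern fully observed networks, networks of bounded degree, or coarse estimates such as a posterior mean with constant error per node. For i.i.d. Gaussian weights the bound requires inverse-polynomial accuracy, and constant accuracy is shown to be hard for disjoint unions of such models. Theorem 3 assumes that $\alpha$ is known, and its exponents are not optimized. It recovers the observed distribution and not the hidden graph, which need not be identifiable.

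Finally, our construction cannot give more than a quasi-polynomial bound. In the model of Theorem 1(a), $X$ lies in a cube of side $(n/\epsilon)^{O(1)}$ except with probability $\epsilon$. Hence $f(X)\ge(n/\epsilon)^{-O(m)}$ except with probability $2\epsilon$. Since $m$ is polylogarithmic in $n$, rejection sampling from the prior takes quasi-polynomial time. We do not know whether quasi-polynomial time suffices for inference on typical data in every $\alpha$-SG model.

## Appendix A

**Lemma 1.** *Suppose that collisions in Gaussian lists can be found in time $t\ge2^b$, with probability bounded away from zero. Then SIVP in dimension $m$ can be solved in randomized time $t^{O(1)}$.*

**Proof.** Put $\ell=\lceil3m\log_2q\rceil$, and consider a uniform matrix in $\mathbb Z_q^{m\times(\ell+m)}$. With probability $1-o(1)$ its last $m$ columns form an invertible matrix. Multiplying by the inverse preserves the kernel and gives a matrix $[H\mid I]$ with $H$ uniform. We will find a short nonzero vector in this kernel.

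For each $(i,u)$, choose $e_{iu}$ uniformly from $\{0,1\}^\ell$ and put $h_{iu}=He_{iu}\bmod q$. Draw $a_{iu}$ from $N(0,\lambda^2I)$ conditioned on
$$\lfloor a_{iu}\rfloor\equiv h_{iu}\pmod q .$$
This can be done by rejection, one coordinate at a time.

*The lists are nearly Gaussian.* The maps $e\mapsto He$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), the law of $h_{iu}$ given $H$ is, on average, within total variation distance
$$\tfrac12\sqrt{q^m/2^\ell}\le q^{-m}$$
of uniform. By Poisson summation, the density of $N(0,m^2)$ modulo $1$ is $1+O(e^{-2\pi^2m^2})$. Since $\lambda=qm$, an unconditioned $a\sim N(0,\lambda^2I)$ has $\lfloor a\rfloor\bmod q$ within $O(me^{-m^2})$ of uniform.

There are only $k2^b=2^{o(m)}$ vectors, and they are independent given $H$. The lists are therefore within $o(1)$ of Gaussian lists in total variation. So the algorithm returns a collision $(v,v')$ with probability bounded away from zero.

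*A collision gives a short vector.* Put
$$e=\sum_i\big(e_{iv_i}-e_{iv'_i}\big),\qquad y=\sum_i\big(\lfloor a_{iv_i}\rfloor-\lfloor a_{iv'_i}\rfloor\big).$$
Then $He\equiv y\pmod q$, $\|e\|_\infty\le k$ and $\|y\|_\infty\le k+1$. Hence $(e,-y)$ lies in the kernel of $[H\mid I]$, and its length is at most
$$\Delta=(k+1)\sqrt{\ell+m}=O(m\sqrt{\log m}).$$

*The vector is often nonzero.* Condition on $H$, the lists and the output of the algorithm. The $e_{iu}$ are then independent and uniform on the sets $\{e'\in\{0,1\}^\ell:He'\equiv h_{iu}\}$. The probability that any of these sets is a singleton is at most $k2^bq^m/2^\ell=o(1)$.

Choose $i$ with $v_i\ne v'_i$. With the other vectors fixed, at most one value of $e_{iv_i}$ makes $e=0$. So, if none of the sets is a singleton, $e\ne0$ with conditional probability at least $1/2$.

We have found a short nonzero kernel vector with probability bounded away from zero. Since $q\ge m^2\ge\Delta\cdot\omega(\sqrt{m\log m})$, Property 3 applies, with $\gamma=\Delta\cdot\tilde O(\sqrt m)=\tilde O(m^{3/2})$. ∎
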